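# An Optimal Counting Criterion for Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shvaytser showed that a concept class closed under permutations of the variables cannot be learned from positive-only examples if one of its concepts rejects a nonzero but superpolynomially small fraction of the vectors of some weight. We determine the best possible criterion of this kind. For vectors of weight $n/2$, any nonzero fraction that tends to zero implies nonlearnability. A nonzero fraction of at most $2^{-k}$ forces $n^{k-o(1)}$ examples, where the earlier argument gives about $2^k$, and the exponent $k$ is optimal. We also determine the sample complexity for random concepts. The new bound has the right exponent for almost all concepts in a wide range of densities, and the permutations of almost every Boolean function need $n^{(1+o(1))\log n}$ positive examples.

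**Keywords.** Concept learning, learning from positive examples, nonlearnability, sample complexity, star number, symmetry

## 1. Introduction

A learner that sees only positive examples, and may never accept a negative one, has to be cautious. It can accept a new vector only when every concept that rejects this vector has been ruled out. Some classes, such as $k$-CNF formulae, can be learned in this way [Valiant, 1984], but many simple classes cannot [Kearns et al., 1987]. The number of examples needed was characterized in [Natarajan, 1987; Kivinen, 1995] in terms of the intersections of concepts; see [Hanneke et al., 2026] for a recent account. For a given class these intersections are usually hard to analyze.

Shvaytser [1990] found a test that looks at a single concept. Most classes of interest treat their variables alike, so along with a concept $f$ they contain the set $\mathrm{PERM}(f)$ of all concepts obtained by permuting its variables. Let $\rho>0$ be the fraction of negative examples of $f$ among the $n$-bit vectors with $m$ ones. Shvaytser's argument shows that about $1/\rho$ examples are needed to learn $\mathrm{PERM}(f)$. The class is therefore nonlearnable if

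$$n^{\alpha}\rho\to 0\quad\text{for all }\alpha .$$

In this paper we determine how much the number $\rho$ really implies. For $m\le n/2$, the condition can be weakened to

$$(n/m)^{\alpha}\rho\to 0\quad\text{for all }\alpha ,$$

and this threshold is exact. When $m$ is proportional to $n$, the new condition is simply $\rho\to0$. Thus a concept in a learnable symmetric class rejects either none of the balanced vectors or a constant fraction of them.

The quantitative form is that *each halving of $\rho$ costs a factor of about $n$ in the number of examples*. Consider a concept that rejects one balanced vector in a thousand. The earlier argument shows that about a thousand examples are needed. We show that $n^{10-o(1)}$ are needed, whatever the concept is. A clause with ten literals rejects an even smaller fraction and can be learned from $O(n^{10})$ examples. In this sense no concept is easier to learn than a clause of the same density.

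We also prove a converse for typical concepts. If each vector is negative independently with probability $\theta$, where $2^{-n^{o(1)}}\le\theta\le1/2$, the sample complexity is $n^{(1+o(1))\log(n/\theta)}$. When $\theta$ is superpolynomially small, this matches our lower bound.

The closest earlier results concern special concepts. When $f$ has a bounded number of relevant variables, the sample complexity is essentially the non-redundancy of a constraint [Bessiere et al., 2020]. Our bound then reduces to the folklore fact that a nonempty subset of the cube of density less than $2^{1-k}$ meets some $k$-dimensional subcube in exactly one point. For polynomials, Amireddy et al. [2025] proved a Schwartz–Zippel lemma on the vectors of weight $m$: a polynomial of small degree $d$ is nonzero on either none of them or a fraction of at least $(1-o(1))(m/n)^d$. Our lemma shows that symmetry and learnability alone force such a gap. From their proof we borrow the embedding of a cube by a random pairing of the coordinates, and the plan of reducing to $m=n/2$ by fixing variables.

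## 2. Preliminary definitions

A *concept* is a function from $\{0,1\}^n$ to {TRUE, FALSE}. The vectors mapped to TRUE are its *positive* examples and the others are *negative*. For a permutation $\tau$ of the coordinates, $\tau v$ denotes the permuted vector, and $\mathrm{PERM}(f)$ is the set of all concepts $v\mapsto f(\tau v)$. The *weight* of a vector is its number of ones. Logarithms are to base 2.

DEFINITION. $\mathrm{NEG}(f,n,m)$ is the number of negative examples of $f$ of weight $m$, and

$$\rho(f,m)=\mathrm{NEG}(f,n,m)\Big/\binom nm .$$

We use the learning model of [Shvaytser, 1990], but place no bound on the length of the concepts.

DEFINITION. A family of classes $\{C_n\}$ is *learnable from positive-only examples* if some algorithm does the following for all $0<\epsilon,\delta<1$, every target $c\in C_n$, and every distribution $D^+$ on the positive examples of $c$. From independent examples drawn from $D^+$, it computes a concept $h$ such that:

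(i) $h$ never accepts a negative example of $c$.

(ii) With probability at least $1-\delta$, the vectors rejected by $h$ have $D^+$-probability less than $\epsilon$.

The number of examples, the running time, and the time to evaluate $h$ must be polynomial in $n$, $1/\epsilon$ and $1/\delta$.

All our lower bounds are on the number of examples, and hold for algorithms with unlimited time.

### 2.1. The star number

DEFINITION. A *star* of size $s$ for $f$ is a list $(\tau_1,v_1),\dots,(\tau_s,v_s)$ of permutations and vectors such that $\tau_iv_j$ is a negative example of $f$ if and only if $i=j$. The largest size of a star is denoted by $S(f)$.

This is the star number of $\mathrm{PERM}(f)$ centered at the constant TRUE [Hanneke, 2024]. Its relation to learning is known, and we include the short proof.

PROPOSITION. Learning $\mathrm{PERM}(f)$ requires at least $(1-\epsilon)(S(f)-1)$ positive examples. If time is ignored, $\lceil S(f)/(\epsilon\delta)\rceil$ examples suffice.

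*Proof.* Take a star of size $s\ge2$ and put $c_i(v)=f(\tau_iv)$. Let the target be $c_1$, and let $D^+$ be uniform on $v_2,\dots,v_s$. A sample that misses $v_j$ could also have come from the target $c_j$, so by (i) the output must reject $v_j$. With $N$ examples the error is therefore at least $1-N/(s-1)$.

For the upper bound, output the intersection of all concepts in the class that accept the sample. Among $N+1$ examples, those rejected by the intersection computed from the other $N$ are the vectors of a star. By symmetry the expected error is at most $S(f)/(N+1)$, and Markov's inequality gives (ii). ■

We will use two elementary facts.

**a.** $S(f)$ does not change if all the variables are complemented, so we may assume $m\le n/2$. It does not increase if some variables are fixed and only the others are permuted.

**b.** If $\rho(f,m)>0$ then $S(f)\ge1/\rho(f,m)$. This is Shvaytser's lemma in the present notation. Indeed, the negative sets of the concepts in $\mathrm{PERM}(f)$ cover the vectors of weight $m$. A minimal subcover has at least $1/\rho(f,m)$ members, and each member contains a vector that the others miss.

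## 3. The sharp nonlearnability lemma

THE SHARP NONLEARNABILITY LEMMA. There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le n/2$, let $k$ be an integer with $1\le k\le m^{1/3}$, and let $m^{-1/4}\le\eta<1$. If a concept $f$ on $n$ variables satisfies

$$0<\rho(f,m)\le(1-\eta)\left(\frac mn\right)^{k-1},$$

then

$$S(f)\ \ge\ \frac{\eta}{8}\left(\frac{m}{224\,k\log m}\right)^{k}.$$

For comparison, the clause $\bar x_1\vee\dots\vee\bar x_k$ has $0<\rho\le(m/n)^k$, so it satisfies the hypothesis with $\eta=1/2$. It has only $\binom nk$ distinct permutations. Hence, for fixed $k$ and $m=n^{1-o(1)}$, the exponent $k$ cannot be improved.

*Proof.* Step 1 reduces to the case $n=2m$. Steps 2 and 3 show that when $\rho$ is small, some negative examples must be determined by their earlier coordinates in at least $k$ places. Step 4, the main step, turns each such place into a factor of almost $m$ in the size of a star. Step 5 combines the estimates.

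**Step 1. Reduction to $n=2m$.** We set variables to 0, one at a time. Suppose that the current concept $g$ has $u>2m$ variables, and that its set $X$ of negative examples of weight $m$ is nonempty. Let $J$ be the set of coordinates that equal 1 in all vectors of $X$.

Suppose first that $|J|\ge k$. Fix $x\in X$, a $k$-element set $J_0\subseteq J$, and a set $W$ of $m-k$ coordinates. For every $k$-element set $T$ disjoint from $W$, let $v_T$ be the indicator vector of $W\cup T$. Let $\tau_T$ map $T$ onto $J_0$, and $W$ onto the remaining ones of $x$. Then $\tau_Tv_T=x$. For $T'\ne T$, the vector $\tau_Tv_{T'}$ has weight $m$ and a zero in $J_0$, so it is positive. Thus

$$S(f)\ge\binom{u-m+k}{k}\ge(m/k)^k,$$

and the lemma holds.

Suppose now that $|J|<k$. Each vector of $X$ has $u-m$ zeros, so

$$\sum_{a=1}^u\rho(g|_{x_a=0},m)=\frac{(u-m)|X|}{\binom{u-1}{m}}=u\,\rho(g,m).$$

At least $u-k+1$ terms of the sum are nonzero. We can therefore set a variable to 0 so that $\rho$ stays positive and is multiplied by at most $u/(u-k+1)$.

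If we reach $2m$ variables in this way, $\rho$ has been multiplied by at most

$$\prod_{u=2m+1}^{n}\frac{u}{u-k+1}=\frac{\binom n{k-1}}{\binom{2m}{k-1}}\le\left(\frac n{2m}\right)^{k-1}\left(1-\frac{k^2}{4m}\right)^{-1}.$$

We have $k^2/(4m)\le\eta/2$ and $1-\eta\le(1-\eta/2)^2$. By fact (a), we may thus assume from now on that $n=2m$ and that $\rho=\rho(f,m)$ satisfies

$$0<2^{k-1}\rho\le1-\eta/2. \tag{1}$$

Write $S=S(f)$ and $K=\log S$.

**Step 2. Forced indices.** We use the following terminology.

- An *arrangement* is an ordering $\sigma=(a_1,b_1,\dots,a_m,b_m)$ of the $2m$ coordinates. Its $i$th *pair* is $(a_i,b_i)$.
- For $z\in\{0,1\}^m$, $\sigma[z]$ is the vector of weight $m$ with value $1-z_i$ at $a_i$ and value $z_i$ at $b_i$.
- $\sigma$ is *negative* if $\sigma[0]$ is a negative example. It is *live* if some $\sigma[z]$ is a negative example.
- In a negative $\sigma$, the index $i$ is *forced* if $\sigma[z]$ is positive whenever $z_1=\dots=z_{i-1}=0$ and $z_i=1$. The number of forced indices is $F(\sigma)$.
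- For a uniformly random $\sigma$, $\lambda$ is the probability that $\sigma$ is live, and $\gamma_r$ is the probability that $\sigma$ is negative with $F(\sigma)=r$.

*Example.* If $f=\bar x_1$, every arrangement is live and half of them are negative. The only forced index is that of the pair containing coordinate 1. Thus $\lambda=1$ and $\gamma_1=1/2$.

In general,

$$\sum_r\gamma_r=\rho,\qquad\sum_r2^r\gamma_r=\lambda. \tag{2}$$

The first identity holds because $\sigma[0]$ is uniform on the vectors of weight $m$.

The second is Kraft's equality. Let $\sigma^z$ be obtained from $\sigma$ by exchanging $a_i$ and $b_i$ whenever $z_i=1$, so that $\sigma^z[y]=\sigma[y\oplus z]$. The sets $\{\sigma^z: z\in\{0,1\}^m\}$ partition the arrangements into groups of size $2^m$. In each group either all members are live or none is.

For a live group, form the binary tree of prefixes of those $z$ for which $\sigma[z]$ is negative. The index $i$ is forced in a negative $\sigma^z$ exactly when the node $z_1\dots z_{i-1}$ has only one child. A walk from the root that always moves to a uniformly random child reaches the leaf $z$ with probability $2^{F(\sigma^z)-m}$. These probabilities sum to 1, and averaging over the groups gives (2).

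Next, every negative $\sigma$ satisfies

$$F(\sigma)\le K. \tag{3}$$

To see this, let $z$ and $z'$ range over the vectors supported on the forced indices. Let $\tau_z$ exchange $a_i$ and $b_i$ whenever $z_i=1$. Then $\tau_z\sigma[z']=\sigma[z\oplus z']$. This vector is negative if $z=z'$. Otherwise it is positive, because the first nonzero entry of $z\oplus z'$ is at a forced index. We obtain a star of size $2^{F(\sigma)}$, which proves (3).

**Step 3. If $S$ is small, almost every arrangement is live.** We show that

$$\lambda\ge1-\frac{2K(K+1)}{m-1}. \tag{4}$$

In a live $\sigma$, call the indices $i$ and $j$ *linked* if $z_i\oplus z_j$ takes the same value for all negative $\sigma[z]$. This is an equivalence relation. If it has $m-t$ classes, then $t$ indices are linked to an earlier index. These indices are forced in every negative $\sigma^z$, so $t\le K$ by (3). Hence at most $K(K+1)/2$ of the $\binom m2$ sets $\{i,j\}$ are linked. Reordering the pairs preserves liveness and carries the linkage along, so for fixed $i\ne j$,

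$$\Pr[\sigma\text{ is live and }i,j\text{ are linked}]\le\frac{\lambda K(K+1)}{m(m-1)}. \tag{5}$$

Suppose that exchanging two entries $a,a'$ of a live $\sigma$ gives an arrangement $\sigma'$ that is not live. The two entries must lie in different pairs, say $i$ and $j$. Every $\sigma[z]$ that has equal values at $a$ and $a'$ is also of the form $\sigma'[z']$, and is therefore positive. So all negative $\sigma[z]$ have different values at $a$ and $a'$, which implies that $i$ and $j$ are linked. Consequently, the right side of (5) bounds the probability that exchanging two given places turns a live arrangement into one that is not live.

Any fixed permutation of the $2m$ places is a product of fewer than $2m$ exchanges. If we apply these exchanges to a uniform $\sigma$, every intermediate arrangement is uniform. The probability that the first arrangement is live and the last is not is therefore at most $2\lambda K(K+1)/(m-1)$. The average of this probability over all permutations of the places is $\lambda(1-\lambda)$. Since $\lambda\ge\rho>0$, we obtain (4).

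**Step 4. From forced indices to a star.** We show that for $1\le r\le m/2$,

$$\gamma_r\le S\left(\frac{112\,r\log m}{m}\right)^r. \tag{6}$$

The idea is as follows. A forced pair that is followed by $g$ unforced pairs can trade places with about $g$ of them. Also, about $m/g$ disjoint blocks of this length can be kept at zero, where permuting them has no effect. The product of the two numbers does not depend on $g$.

Fix indices $p_1<\dots<p_r$. Let $E$ be the event that $\sigma$ is negative and has exactly these forced indices. Put $p_{r+1}=m+1$ and

$$g_j=p_{j+1}-p_j,\qquad h_j=\max(1,\lfloor g_j/4\rfloor)\ge g_j/7 .$$

Let $A_j$ consist of the $h_j$ consecutive indices starting at $p_j$. Let $B_j$ consist of the next $h_j$ indices if $g_j\ge4$, and let it be empty otherwise. The intervals $I_j=A_j\cup B_j$ are disjoint, and they satisfy $|I_j|\le2h_j$ and $|I_j|\le(g_j+1)/2$. In particular, $\sum_j|I_j|\le(m+r)/2\le3m/4$.

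*Good arrangements.* Call $\sigma$ *good* if it is negative and each $A_j$ contains an index $i_j$, called a *mark*, such that

$$\sigma[z]\text{ is positive whenever }z_{i_j}=1\text{ and }z_i=0\text{ for all }i<p_j. \tag{7}$$

Take $\sigma\in E$ and any indices $i_j\in A_j$. For each $j$, move the pair in place $p_j$ to place $i_j$, shifting the pairs it passes one place back. The set of pairs before place $p_j$ is unchanged, so the new arrangement is good, with marks $i_j$.

Its forced indices are exactly $i_1,\dots,i_r$. The moved pairs are forced by (7). Any other pair has the same set of predecessors as before, except that it may have lost the moved pair of its own interval $A_j$. By (7), if $z$ gives a negative example and vanishes before place $p_j$, it also vanishes on that moved pair. So the loss does not change whether the pair is forced.

The new arrangement thus determines $i_1,\dots,i_r$, and hence also $\sigma$. It follows that

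$$\Pr[\sigma\text{ is good}]\ge\Pr[E]\prod_jh_j. \tag{8}$$

*Blocks.* A *block of type $j$* is a sequence of ordered pairs of coordinates, indexed by $I_j$. For each $j$, take

$$L_j=1+\left\lfloor\frac{m}{16rh_j}\right\rfloor$$

blocks of type $j$, with no coordinate used twice. There is room for this: one block of each type uses at most $3m/2$ coordinates in total, and the remaining blocks use at most $\sum_j4h_j(L_j-1)\le m/4$.

A *selection* $T$ consists of one block of each type. For every selection, fix an arrangement $\sigma_T$ with two properties:

- The selected block of type $j$ occupies the places $I_j$.
- Every coordinate of an unselected block is an entry $b_i$ with $i\notin\bigcup_jI_j$.

This is possible because at least $m/4$ indices lie outside the intervals. The second property implies that, if $z$ is supported on $\bigcup_jI_j$, then $\sigma_T[z]$ is zero on all unselected blocks.

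Now rename the coordinates in all the blocks and all the $\sigma_T$ by one uniformly random permutation. Each $\sigma_T$ becomes a uniform arrangement. By (8), there is a renaming for which at least

$$\Pr[E]\prod_jh_jL_j \tag{9}$$

of the $\sigma_T$ are good. Fix this renaming, and fix marks for each good $\sigma_T$.

*The star.* Let $\sigma_T$ be good, with marks $i_j$. For each $j$ choose an index $q_j\in B_j$, or put $q_j=i_j$ if $B_j$ is empty. There are $\prod_jh_j$ choices of $q=(q_1,\dots,q_r)$. Define

$$v_{T,q}=\sigma_T[z],\qquad\text{where $z$ is the indicator vector of }\{i_1,q_1,\dots,i_r,q_r\}.$$

Let $\tau_{T,q}$ be the product of $r$ permutations, one acting inside each selected block. In the notation of $\sigma_T$, the $j$th factor exchanges $a_{i_j}$ with $b_{q_j}$, and $b_{i_j}$ with $a_{q_j}$. When $q_j=i_j$, this is a single exchange. On vectors $\sigma_T[z]$, the factor acts by

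$$(z_{i_j},z_{q_j})\mapsto(1-z_{q_j},\,1-z_{i_j}). \tag{10}$$

We claim that the pairs $(\tau_{T,q},v_{T,q})$ form a star. Apply $\tau_{T,q}$ to $v_{T',q'}$, and let $i'_j$ be the marks of $\sigma_{T'}$. If $T$ and $T'$ select different blocks of type $j$, the $j$th factor only permutes zeros. If they select the same block, it acts by (10). So the result is $\sigma_{T'}[y]$ for some $y$ supported on $\bigcup_jI_j$. For each $j$ there are four cases.

1. The blocks differ. Then $y_{i'_j}=1$, since this entry has not changed.
2. The blocks agree and $i_j\ne i'_j$. Then $i'_j\notin\{i_j,q_j\}$, so again $y_{i'_j}=1$.
3. The blocks agree, $i_j=i'_j$, and $q_j\ne q'_j$. The entry at $q_j$ was 0, so (10) gives $y_{i'_j}=1$.
4. The blocks agree, $i_j=i'_j$, and $q_j=q'_j$. Then $y$ vanishes on $I_j$.

If $(T,q)=(T',q')$, case 4 holds for every $j$. Then $y=0$, and the result is negative. Otherwise, take the first $j$ for which case 4 fails. Then $y$ vanishes before place $p_j$ and $y_{i'_j}=1$, so the result is positive by (7). This proves the claim.

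By (9), the size of the star gives

$$S\ \ge\ \Pr[E]\prod_jh_j^2L_j\ \ge\ \Pr[E]\left(\frac m{112\,r}\right)^r\prod_jg_j .$$

The gaps $g_j\in\{1,\dots,m\}$ determine $p_1,\dots,p_r$. Summing the resulting bound on $\Pr[E]$ over all choices of these indices, we get

$$\gamma_r\le S\left(\frac{112\,r}m\right)^r\left(\sum_{g=1}^m\frac1g\right)^r.$$

The harmonic sum is at most $\log m$ for large $m$, which proves (6).

**Step 5. Conclusion.** If $S>m^k$ there is nothing to prove. Otherwise $K\le m^{1/3}\log m$. When $m_0$ is large enough, this implies $K\le m/2$ and, by (4), $\lambda\ge1-\eta/4$. By (1), (2), (3) and (6),

$$\frac\eta4\ \le\ \lambda-2^{k-1}\rho\ \le\sum_{k\le r\le K}2^r\gamma_r\ \le\ S\sum_{k\le r\le K}\left(\frac{224\,r\log m}m\right)^r .$$

The ratio of consecutive terms in the last sum is at most $672K(\log m)/m\le1/2$. The sum is therefore at most $2\,(224\,k\log m/m)^k$, and the lemma follows. ■

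## 4. Nonlearnable classes

The first theorem of this section gives the exact threshold at which a small fraction of negative examples implies nonlearnability. The second treats balanced vectors and is followed by examples. The third determines the sample complexity for random concepts.

THEOREM 1. For $n\ge2$, let $1\le m_n\le n/2$ and $1/\binom n{m_n}\le\theta_n\le1$. The following are equivalent.

1. For every choice of concepts $f_n$ with $0<\rho(f_n,m_n)\le\theta_n$, the family $\{\mathrm{PERM}(f_n)\}$ is nonlearnable from positive-only examples.
2. The sequence $\log(1/\theta_n)\big/\log(n/m_n)$ is unbounded.

*Proof.* Assume condition 2 and fix $k$. For infinitely many $n$ we have $\theta_n\le(m_n/n)^k$. Consider such an $n$. If $m_n\le\sqrt n$, fact (b) gives $S(f_n)\ge n^{k/2}$. If $m_n>\sqrt n$ and $n$ is large, the lemma with $\eta=1/2$ gives $S(f_n)\ge n^{k/3}$. Since $k$ is arbitrary, $S(f_n)$ is not polynomially bounded, and the Proposition gives condition 1.

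Conversely, suppose that the sequence is bounded by a positive integer $k$. Let $f_n=\bar x_1\vee\dots\vee\bar x_d$, where $d=\min(k,m_n)$. Then $\rho(f_n,m_n)$ is positive. It is at most $(m_n/n)^k$ if $d=k$, and it equals $1/\binom n{m_n}$ if $d=m_n$. In both cases it is at most $\theta_n$. The concepts in $\mathrm{PERM}(f_n)$ are $k$-CNF formulae, so the family is learnable [Valiant, 1984]. ■

THEOREM 2. If $0<\rho(f_n,\lfloor n/2\rfloor)\le2^{-k}$, where $k=k(n)$ is an integer with $1\le k\le n^{o(1)}$, then

$$S(f_n)\ge n^{(1-o(1))k}.$$

In particular, $\{\mathrm{PERM}(f_n)\}$ is nonlearnable from positive-only examples whenever $\rho(f_n,\lfloor n/2\rfloor)$ is positive and tends to 0.

*Proof.* For $m=\lfloor n/2\rfloor$ we have $(m/n)^{k-1}=(1-o(1))2^{1-k}$. Apply the lemma with $\eta=1/4$. ■

The following examples need nothing beyond a count.

1. *Checksums.* Let $\varphi_n$ be any function that takes $R(n)\to\infty$ different values on the vectors of weight $\lfloor n/2\rfloor$. At least half of these values are each taken on a fraction of at most $2/R(n)$. For any such values $y_n$, the concepts "$\varphi_n(x)\ne y_n$" generate a nonlearnable family.

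2. *Composite numbers.* Let $f_n(x)$ say that $x$ is not the binary representation of a prime. By [Drmota et al., 2009], the primes form a fraction $(1+o(1))/(n\ln2)$ of the vectors of weight $\lfloor n/2\rfloor$. Hence $n^{(1-o(1))\log n}$ examples are needed.

3. *Polynomials.* The lemma can also be used in reverse. Let $f$ say that a polynomial of fixed degree $d$ over a field vanishes. The permuted polynomials in a star are linearly independent, so $S(f)=O(n^d)$. Take $m\le n/2$ proportional to $n$, $k=d+1$, and $\eta=m^{-1/4}$. For large $n$, the lemma shows that $\rho(f,m)$ is either zero or larger than $(1-m^{-1/4})(m/n)^d$. This recovers the bound of [Amireddy et al., 2025] in this case.

We now turn to random concepts. We need the following result of [Keevash & Sudakov, 2005; Ben-Eliezer et al., 2012]; see also [Golovnev et al., 2024, Corollary 1.4].

**c.** If $Y\subseteq\mathbb F_2^{\ell}$ and $|Y|\ge2^k$, then the restrictions to $Y$ of the polynomials of degree at most $d$ form a space of dimension at least $\sum_{i\le d}\binom ki$.

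THEOREM 3. Let $\theta=\theta(n)\le1/2$ satisfy $\log(1/\theta)\le n^{o(1)}$. Let each vector be a negative example of $f$ independently with probability $\theta$. Then, with probability tending to 1,

$$S(f)=n^{(1+o(1))\log(n/\theta)}.$$

In particular, almost every Boolean function has $S(f)=n^{(1+o(1))\log n}$.

*Proof of the lower bound.* Let $k$ be the largest integer with $2^k\le n/(8\theta)$. Fix $\lfloor n/4\rfloor$ disjoint pairs of coordinates, and let $T$ be a set of $k$ of these pairs. Each assignment to the unpaired coordinates defines a set of $2^k$ vectors: put 01 or 10 on each pair in $T$, and 00 on the other pairs. This gives at least $2^{n/2}$ disjoint sets.

For $n\ge16$, each of these sets contains exactly one negative example with probability

$$2^k\theta(1-\theta)^{2^k-1}\ge4^{-\theta2^k}\ge2^{-n/4}.$$

So, except with probability at most $2^n\exp(-2^{n/4})$, every $T$ has a set with exactly one negative example. Call this example $x_T$.

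Let $\tau_T$ exchange the two coordinates of every pair in $T$, and put $v_T=\tau_Tx_T$. Then $\tau_Tv_{T'}$ is $x_{T'}$ with the pairs in $T'\setminus T$ exchanged. It lies in the same set as $x_{T'}$, so it is negative exactly when $T=T'$. Hence

$$S(f)\ge\binom{\lfloor n/4\rfloor}k=n^{(1-o(1))\log(n/\theta)}.$$

*Proof of the upper bound.* Now let $k$ be the smallest even integer with $2^k\ge4n/\theta$, and put

$$\ell=k+3,\qquad\Delta=\sum_{i\le k/2}\binom{\ell n}i .$$

We first prove a statement that holds for every $f$.

*Claim.* If $f$ has a star of size $s\ge2^{k+1}n\Delta^2$, then there are lists of $\Delta$ permutations and $n\Delta$ vectors whose products $\tau v$ are all positive and include at least $2^{k-1}n\Delta$ distinct vectors.

Let $(\tau_i,v_i)$, $1\le i\le s$, be the star. Choose a uniformly random $\ell\times n$ matrix $H$ over $\mathbb F_2$, and let $M_i$ be the matrix of the map $v\mapsto H\tau_iv$. Put

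$$V_j=\{\tau_iv_j:1\le i\le s\},\qquad Y_j=\{M_iv_j:1\le i\le s\}.$$

Call $j$ *rich* if $|Y_j|\ge2^k$. Call it *separated* if $M_jv_j\ne M_iv_j$ for all $i\ne j$.

Two distinct vectors have the same image under $H$ with probability $2^{-\ell}$, and $\tau_jv_j\ne\tau_iv_j$ for $i\ne j$. So if $|V_j|\le2^{k+1}$, then $j$ is separated with probability at least $3/4$. Otherwise, take $2^{k+1}$ elements of $V_j$. Each shares its image with another of them with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ at most half of them do so, and then $j$ is rich. We can therefore fix $H$ so that at least $s/2$ indices are rich or separated.

Suppose that $j$ is separated but not rich. Given any set of points different from $M_jv_j$, some affine function equals 1 at $M_jv_j$ and vanishes on at least half of the set, because a random one does so on average. Multiplying at most $k$ such functions gives a polynomial $P_j$ that is 1 at $M_jv_j$ and 0 on the rest of $Y_j$.

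The function $M\mapsto P_j(Mv_j)$ has degree at most $k$ in the $\ell n$ entries of $M$. Its value at $M_i$ is 1 if $i=j$ and 0 otherwise. These functions are thus linearly independent, and they lie in a space of dimension $\sum_{i\le k}\binom{\ell n}i\le\Delta^2$. It follows that at least $s/2-\Delta^2$ indices are rich.

The polynomial functions of degree at most $k/2$ in the entries of $M$ form a space of dimension $\Delta$. So there is a set $A$ of at most $\Delta$ indices such that any of these functions that vanishes at $M_i$ for all $i\in A$ vanishes at every $M_i$. In particular, a polynomial of degree at most $k/2$ on $\mathbb F_2^\ell$ that vanishes on $\{M_iv_j:i\in A\}$ vanishes on $Y_j$. For rich $j$, fact (c) now gives

$$|\{M_iv_j:i\in A\}|\ \ge\ \sum_{i\le k/2}\binom ki\ \ge\ 2^{k-1}.$$

For each rich $j\notin A$, choose a set $U_j\subseteq\{\tau_iv_j:i\in A\}$ of exactly $2^{k-1}$ vectors. The number of such $j$ is at least

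$$s/2-\Delta^2-\Delta\ge2^{k-1}n\Delta^2 .$$

The $v_j$ are distinct and the $\tau_i$ are bijections, so a vector lies in at most $\Delta$ of the sets $U_j$. Each $U_j$ therefore meets at most $2^{k-1}\Delta$ of the sets, counting itself, and a greedy choice gives $n\Delta$ pairwise disjoint ones. Take the corresponding vectors $v_j$, and the permutations $\tau_i$ with $i\in A$, repeating some if $|A|<\Delta$. All the products are positive because $j\notin A$. This proves the claim.

There are at most $(n!)^\Delta2^{n^2\Delta}\le4^{n^2\Delta}$ choices of the two lists. If a choice has at least $2^{k-1}n\Delta$ distinct products, they are all positive with probability at most

$$\exp(-\theta\,2^{k-1}n\Delta)\le\exp(-2n^2\Delta).$$

Since $4<e^2$, the claim shows that $S(f)<2^{k+1}n\Delta^2$ with probability tending to 1. Finally, $\Delta\le(2e\ell n/k)^{k/2}\le(4en)^{k/2}$ and $k\le\log(n/\theta)+4$, so

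$$S(f)\le(22n)^{\log(n/\theta)+5}. \tag{11}$$

This is the required upper bound. ■

In Theorem 3, the fraction of negative examples of weight $\lfloor n/2\rfloor$ is $(1+o(1))\theta$ with probability tending to 1. If $\theta$ is superpolynomially small, then $\log(n/\theta)=(1+o(1))\log(1/\theta)$. In this range, where Shvaytser's lemma gives about $1/\theta$, the bound $(1/\theta)^{(1-o(1))\log n}$ of Theorem 2 has the correct exponent for almost every concept.

## 5. Concluding remarks

By fact (a), the lemma applies to every restriction of a concept. By the proof of the Proposition, a learner with $o(S(f))$ examples has error tending to 1. The lemma can therefore be read as follows:

> Suppose that a permutation-closed class contains a concept that, after some variables are fixed and $n^{\Omega(1)}$ are left free, rejects a nonzero but vanishing fraction of the balanced vectors. Then there are a target and a distribution on which every learner that makes no false positives and uses polynomially many examples rejects almost all the positive examples.

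The proof of (11) uses only that the labels are independent and that each is negative with probability at least $\theta$. It therefore applies to an arbitrary concept in which each positive example is made negative with probability $\theta$. With $\theta=1/n$, this shows that every concept is close to one whose permutations can be learned, ignoring time, from $n^{O(\log n)}$ examples.

Our criterion remains a necessary condition for learnability, and not a sufficient one. Theorem 3 shows why: a typical Boolean function rejects about half of the vectors of every weight $0<m<n$, and yet its permutations are nonlearnable.

Two quantitative questions are left open. We do not know whether the factor $\log m$ in the lemma can be removed. When $m\le n^{1-\Omega(1)}$, Theorem 1 gives the exact threshold for nonlearnability, but we have not determined the best exponent of $n$.
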